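# Sharp transport inequalities for the Student's t projection index

Claude

*Autonomous unpublished manuscript*

**Summary.** Among sphered $p$-dimensional densities, Nason's Student's t-index on $\nu$ degrees of freedom is smallest at the sphered t-density. We strengthen this theorem in two ways. First, for all $\nu>2$ and $p\ge1$, we bound the index by a power of the maximal correlation between the density and Student's t, with the best exponent. The new range is $\nu<p$, where displacement convexity fails. There we also obtain a Talagrand inequality with the best constant, $\nu/p$. Second, for $\nu\ge p+4$, we replace Student's t by a second density: for any two densities with zero mean and finite variance, the product of their indices gives a sharp lower bound on their maximal correlation. We find all cases of equality. The restriction on $\nu$ is necessary. The two-density inequality holds only with a worse constant when $p+2<\nu<p+4$, and with no constant when $2<\nu\le p+2$.

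**Keywords:** Projection pursuit; Student's t; Maximum Rényi entropy; Wasserstein distance; Blaschke–Santaló inequality

## 1 Introduction

Projection pursuit ranks the low-dimensional views of a multivariate distribution by means of an index. The data are usually *sphered*, so that each view has zero mean and identity covariance. To reduce the attraction of outliers, Nason (2001) proposed the Student's t-index
$$I^{\rm TI}_\nu(f)=-\int f(x)^{1-2/(\nu+p)}\,dx$$
for densities $f$ on $\mathbb R^p$. Let
$$t(x)=t_{\nu,p}(x)\propto(\nu-2+|x|^2)^{-(\nu+p)/2}$$
be the sphered t-density and put $C_{\nu,p}=I^{\rm TI}_\nu(t)<0$. Nason's Theorem 1 states, for $\nu\ge3$, that every sphered $f$ satisfies
$$I^{\rm TI}_\nu(f)\ge C_{\nu,p},\tag{1}$$
with equality only at $f=t$. Equivalently, Student's t maximizes a Rényi entropy under a covariance constraint. For this formulation and its extensions see Costa, Hero and Vignat (2003), Lutwak, Yang and Zhang (2004) and Johnson and Vignat (2007).

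What does a small index tell us about a view? Dolbeault and Toscani (2013) showed that the gap in (1) controls a weighted $L^1$ distance from $t$. One can also ask how far the points of the view must be *moved* to produce $t$. When $\nu\ge p$ the index is displacement convex in the sense of McCann (1997), and the sharp answer is a generalized Talagrand inequality; see Otto (2001) and Cordero-Erausquin, Gangbo and Houdré (2004). Our first result gives sharp inequalities in the remaining range $2<\nu<p$.

A second question is how different two views can be if both have a small index. Comparing each with $t$ and using the triangle inequality loses information. We prove a sharp inequality for two densities which reduces to (1) when the densities are equal, and to the transport inequality when one of them is $t$. It holds if and only if $\nu\ge p+4$.

Section 2 gives the definitions, Section 3 the results and Section 4 a comparison with earlier inequalities. The proofs are in the appendices.

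Throughout, $\nu>2$ is real, $p\ge1$ is an integer, $T$ has density $t$, and
$$\eta=\frac2{\nu+p},\qquad m=1-\eta,\qquad \theta=p\eta,\qquad \beta=\frac m\eta=\frac{\nu+p-2}2 .$$
Unmarked integrals are over the whole space, and $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

## 2 A correlation to compare views

Let $\mathcal D$ be the set of densities on $\mathbb R^p$ with zero mean and finite second moments. We sometimes write a random vector in place of its density.

**Definition 1 (Index ratio)** *For a density $f$ with finite second moments put*
$$R(f)=\frac{I^{\rm TI}_\nu(f)}{C_{\nu,p}}=\frac{\int f^m}{\int t^m},\qquad M(f)=\frac1p\int|x|^2f(x)\,dx .$$

Thus (1) says that $R(f)\le1$ for sphered $f$, and uninteresting views have $R$ close to one. For an invertible matrix $A$ we have $R(AX)=|\det A|^\eta R(X)$. In particular $R(\lambda X)=\lambda^\theta R(X)$ for $\lambda>0$.

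**Definition 2 (Maximal correlation)** *For densities $f,g$ with finite second moments put*
$$\rho(f,g)=p^{-1}\max\mathbb E(X\cdot Y),$$
*where the maximum is over all couplings of $X\sim f$ and $Y\sim g$.*

The quadratic Wasserstein distance is then given by
$$W_2^2(f,g)=\min\mathbb E|X-Y|^2=p\{M(f)+M(g)-2\rho(f,g)\}.\tag{2}$$
For sphered densities $\rho=1-W_2^2/(2p)\le1$, with equality only if $f=g$. If also $p=1$, then $\rho$ is the correlation coefficient of the quantile–quantile plot. On $\mathcal D$ we always have $\rho>0$, because the independent coupling gives zero and is not optimal (Theorem 4 below).

### 2.1 Outlier contamination

A small cloud of distant outliers can supply missing variance while hardly changing $R$ or $\rho$. We use this to test sharpness within the class of sphered densities.

**Lemma 1 (Contamination)** *Let $f\in\mathcal D$ have covariance $\Sigma\le I_p$. For $0<\epsilon<1$ let $n_\epsilon$ be the centred normal density with covariance $\epsilon^{-1}\{I_p-(1-\epsilon)\Sigma\}$. Then $f_\epsilon=(1-\epsilon)f+\epsilon n_\epsilon$ is sphered. As $\epsilon\to0$ we have $R(f_\epsilon)\to R(f)$, and $\rho(f_\epsilon,g)\to\rho(f,g)$ for each $g\in\mathcal D$.*

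## 3 Uninteresting views look alike

### 3.1 Distance from $t_{\nu,p}$

**Theorem 1** *Let $\nu>2$, $p\ge1$ and*
$$\gamma=\min(\theta,2-\theta)=\frac{2\min(\nu,p)}{\nu+p}.$$
*Every $f\in\mathcal D$ satisfies*
$$R(f)\le\rho(f,t)^\gamma M(f)^{(\theta-\gamma)/2}.\tag{3}$$
*In particular, every sphered $f$ satisfies*
$$I^{\rm TI}_\nu(f)\ge C_{\nu,p}\left\{1-\frac{W_2^2(f,t)}{2p}\right\}^{\gamma},\tag{4}$$
*with equality in (4) if and only if $f=t$ almost everywhere. For each $\nu$ and $p$, inequality (4) becomes false if $\gamma$ is replaced by a larger number.*

Since $C_{\nu,p}<0$, the bound (4) is strictly stronger than (1) for every $f\ne t$. The best exponent changes form at $\nu=p$, where displacement convexity is lost.

There is also an additive version, which needs no sphering. Define
$$\mathcal E(f)=\frac{\nu+p}{\int t^m}\int\{t^m+mt^{m-1}(f-t)-f^m\}=pM(f)+\nu-(\nu+p)R(f).$$
The second expression follows from (7) below. Up to normalization, $\mathcal E$ is the relative entropy for the fast diffusion equation with exponent $m$, and $t$ is the Barenblatt profile. The condition $\nu>2$ is $m>p/(p+2)$, the whole range in which that profile has finite variance.

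**Corollary 1** *Let $\nu>2$ and $p\ge1$. Every density $f$ with finite second moments satisfies*
$$\mathcal E(f)\ge\min(1,\nu/p)\,W_2^2(f,t),$$
*and the constant is best possible.*

### 3.2 Distance between two views

We now replace $t$ by an arbitrary member of $\mathcal D$.

**Theorem 2** *Let $p\ge1$ and $\nu\ge p+4$. For all $f,g\in\mathcal D$,*
$$I^{\rm TI}_\nu(f)\,I^{\rm TI}_\nu(g)\le C_{\nu,p}^2\;\rho(f,g)^{2p/(\nu+p)},\tag{5}$$
*that is, $R(f)R(g)\le\rho(f,g)^\theta$. Equality holds if and only if $f$ and $g$ are the densities of $AT$ and $c(A^\top)^{-1}T$ for an invertible matrix $A$ and some $c>0$.*

*Moreover, for any $r_1,r_2\in(0,1]$ there are sphered $f_n,g_n$ with $R(f_n)\to r_1$, $R(g_n)\to r_2$ and $\rho(f_n,g_n)^\theta\to r_1r_2$.*

In this range of $\nu$, the choice $g=f$ gives (1) and the choice $g=t$ gives (4). The choice $g(x)=f(-x)$ gives, for sphered $X\sim f$,
$$I^{\rm TI}_\nu(f)\ge C_{\nu,p}\,\rho(X,-X)^{p/(\nu+p)},$$
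which bounds the index in terms of the asymmetry of the view alone.

For sphered $f,g$ and $\nu\ge p+4$, Theorem 2 also gives
$$W_2^2(f,g)\le2p\left[1-\{R(f)R(g)\}^{1/\theta}\right]\le\mathcal E(f)+\mathcal E(g).\tag{6}$$
The second step uses $1-(r_1r_2)^{1/\theta}\le(2-r_1-r_2)/\theta$, valid for $r_1,r_2\in[0,1]$ and $\theta\le1$. Corollary 1 and the triangle inequality give a bound twice as large when $\mathcal E(f)=\mathcal E(g)$. The last part of Theorem 2 shows that the first bound in (6) is approached at every pair of index values.

The next theorem describes what happens with fewer degrees of freedom.

**Theorem 3** *Let $K_{\nu,p}$ be the supremum of $R(f)R(g)/\rho(f,g)^\theta$ over $f,g\in\mathcal D$. The supremum over sphered $f,g$ is the same, and*
$$\begin{cases}K_{\nu,p}=1&\text{if }\nu\ge p+4,\\ 1<K_{\nu,p}<\infty&\text{if }p+2<\nu<p+4,\\ K_{\nu,p}=\infty&\text{if }2<\nu\le p+2.\end{cases}$$

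## 4 Comparison with earlier inequalities

### 4.1 One density

For $\nu\ge p$, Corollary 1 is the known Talagrand inequality cited in Section 1, and (3) follows from it by optimizing over dilations. We claim no novelty for these two inequalities in that range. Our proof of them is the standard transport argument, as in Cordero-Erausquin, Nazaret and Villani (2004).

For $\nu<p$, the closest global result known to us is Theorem 4 of Dolbeault and Toscani (2013). For sphered $f$ it reads
$$1-R(f)\ge\frac{m\eta}8\left\{\int\frac{\nu-2+|x|^2}{\nu+p-2}\,|f-t|\,dx\right\}^2 .$$
Since $W_2^2(f,t)\le2\int|x|^2|f-t|$, this bounds $1-R(f)$ below by a multiple of $W_2^4$. Theorem 1 gives $1-R(f)\ge\gamma W_2^2/(2p)$. Contaminating $\lambda T$ with $\lambda$ near one shows that the power two cannot be lowered.

Denzler and McCann (2005) solved the linearized problem by finding the spectrum of the Wasserstein Hessian of $\mathcal E$ at $t$. Our global bound comes from a second-moment estimate for the Jacobian of the transport map. It uses the classical divergence form of the second symmetric function of a Hessian (Reilly, 1973).

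### 4.2 Two densities

The Gaussian counterpart of (6) is the symmetrized Talagrand inequality of Fathi (2018), who linked it by duality to the functional Blaschke–Santaló inequality. We borrow this use of duality.

Fradelizi, Gozlan, Sadovsky and Zugmeyer (2023) proved symmetrized inequalities for Cauchy-type and Barenblatt-type laws. Theirs involve Kullback–Leibler divergence and logarithmic costs, whereas (5) involves Rényi entropy and the quadratic cost. Lutwak, Yang and Zhang (2004) bounded a product of Rényi entropy powers by moments of $X\cdot Y$ for *independent* $X$ and $Y$. For sphered vectors, the second-moment case of their result gives $R(f)R(g)\le1$.

Our proof passes through an inequality for negative powers of a convex function and of its Legendre transform (Lemma 5). Artstein-Avidan (2026, Section 10) discusses an earlier inequality of this kind due to Bobkov. She obtains its sharp form at the exponent $p+1$, from a Santaló inequality for bodies in a slab with symmetric sections, and also treats the whole one-dimensional family. In Lemma 5 no symmetry is assumed, and we are free to choose a translation and an additive constant. Lifting a function to a higher dimension in order to apply a Santaló inequality goes back at least to Artstein-Avidan, Klartag and Milman (2004).

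## 5 Conclusions and further work

We have strengthened (1) to a transport inequality with the best exponent for every $\nu>2$, and to a sharp two-density inequality exactly when $\nu\ge p+4$. In the band $p\le\nu<p+4$, which includes $\nu=3$ with $p\le3$, the one-density bound was essentially known, and our contribution there is Theorem 3.

We have not evaluated $K_{\nu,p}$ for $p+2<\nu<p+4$. For $\nu<p$ we have found the best power of $\rho(f,t)$ that bounds $R(f)$, but not the best function of $\rho(f,t)$. It would also be useful to know, for $\nu<p+4$, the largest $\kappa$ such that $R(f)R(g)\le\rho(f,g)^\kappa$ for all sphered $f$ and $g$.

## A Transport from Student's t

### A.1 Optimal transport

We first recall the facts that we need. Write $\varphi^*(y)=\sup_x\{x\cdot y-\varphi(x)\}$. On the interior of its domain, a convex function $\varphi$ has a distributional Hessian which is a measure with positive semidefinite values. We write $D^2\varphi$ for the density of its absolutely continuous part. The next result is due to Brenier (1991) and McCann (1997); see also Villani (2003, Theorems 2.9, 2.12 and 4.8).

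**Theorem 4 (Brenier, McCann)** *Let $f,g$ be densities with finite second moments. There is a lower semicontinuous convex $\varphi:\mathbb R^p\to(-\infty,\infty]$ with $\varphi\in L^1(f)$, $\varphi^*\in L^1(g)$ and*
$$\int\varphi f+\int\varphi^*g=p\,\rho(f,g).$$
*The unique optimal coupling is $(X,\nabla\varphi(X))$, and $f=g(\nabla\varphi)\det D^2\varphi$ almost everywhere on $\{f>0\}$. Conversely, every coupling given by the gradient of a convex function is optimal.*

Let $w=t^m/\int t^m$. Since $t^{m-1}$ is proportional to $\nu-2+|x|^2$ and $t$ is sphered,
$$w(x)=\frac{\nu-2+|x|^2}{\nu+p-2}\,t(x),\qquad\nabla w(x)=-x\,t(x).\tag{7}$$
Suppose that $\varphi$ is convex and $\nabla\varphi(T)$ has density $f\in\mathcal D$. Then $\varphi$ is finite everywhere, because $t>0$. With $J=(\det D^2\varphi)^{1/p}$, Theorem 4 gives $\int f^m=\int f(\nabla\varphi)^{-\eta}\,t=\int t^mJ^\theta$. Hence
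$$R(f)=\int wJ^\theta,\qquad\rho(f,t)=\frac1p\mathbb E\{T\cdot\nabla\varphi(T)\},\qquad M(f)=\frac1p\mathbb E|\nabla\varphi(T)|^2.\tag{8}$$

**Proof:** (of Lemma 1). The mean and covariance of $f_\epsilon$ are immediate. We have
$$(1-\epsilon)^mf^m\le f_\epsilon^m\le f^m+(\epsilon n_\epsilon)^m.$$
The covariance of $n_\epsilon$ is at most $\epsilon^{-1}I_p$, so $\int(\epsilon n_\epsilon)^m=O(\epsilon^{m-\theta/2})$. Since $m-\theta/2=(\nu-2)/(\nu+p)>0$, it follows that $R(f_\epsilon)\to R(f)$.

Couple $X\sim f$ and $X_\epsilon\sim f_\epsilon$ so that $P(X_\epsilon\ne X)\le\epsilon$. Any coupling of $Y\sim g$ with either of them extends to a joint law of all three, and then
$$|\mathbb E\{(X_\epsilon-X)\cdot Y\}|\le2\sqrt p\,\{\mathbb E(|Y|^2\mathbf 1_{X_\epsilon\ne X})\}^{1/2}.$$
The right side tends to zero uniformly over these couplings, because $|Y|^2$ is integrable and has a fixed law. □

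### A.2 Two moments of the Jacobian

Fix a smooth non-increasing function $\chi$ on $[0,\infty)$ that equals one on $[0,1]$ and zero on $[2,\infty)$.

**Lemma 2 (Jacobian moments)** *Let $\varphi$ be finite and convex on $\mathbb R^p$ with $\mathbb E|\nabla\varphi(T)|^2<\infty$, and let $J=(\det D^2\varphi)^{1/p}$. Then*
$$\int wJ\le\frac1p\mathbb E\{T\cdot\nabla\varphi(T)\},\tag{9}$$
*with equality only if the distributional Hessian of $\varphi$ is $JI_p$. If $p\ge2$ then also*
$$\int wJ^2\le\frac1p\mathbb E|\nabla\varphi(T)|^2.\tag{10}$$

**Proof:** Put $t_n(x)=t(x)\chi(|x|/n)$. Regarding $t_n$ as a function of the radius, put $w_n(x)=\int_{|x|}^\infty r\,t_n(r)\,dr$. These functions are smooth and compactly supported, with $t_n\uparrow t$ and $w_n\uparrow w$. Also $\nabla w_n=-xt_n$, and $\nabla t_n=-b_nx$ for a function $b_n\ge0$.

Let $\Delta\varphi$ be the distributional Laplacian, so that $\int w_n\,d(\Delta\varphi)=\int t_n\,x\cdot\nabla\varphi$. Let $n\to\infty$, using monotone convergence on the left and dominated convergence on the right. With the arithmetic–geometric mean inequality this gives
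$$p\int wJ\le\int w\operatorname{tr}D^2\varphi\le\int w\,d(\Delta\varphi)=\mathbb E\{T\cdot\nabla\varphi(T)\}.$$
This is (9). Equality forces the eigenvalues of $D^2\varphi$ to coincide almost everywhere. It also forces the singular part of the Hessian to have zero trace, and hence to vanish.

For (10), suppose first that $\varphi$ is smooth. Differentiation gives
$$(\Delta\varphi)^2-|D^2\varphi|^2=\sum_{i,j}\partial_i\partial_j(\partial_i\varphi\,\partial_j\varphi)-\Delta|\nabla\varphi|^2 .$$
If $\lambda_i\ge0$ are the eigenvalues of $D^2\varphi$, the left side is $\sum_{i\ne j}\lambda_i\lambda_j\ge p(p-1)J^2$. Moreover,
$$D^2w_n-(\Delta w_n)I_p=(p-1)t_nI_p-b_n(|x|^2I_p-xx^\top)\le(p-1)t_nI_p .$$
Two integrations by parts therefore give
$$p(p-1)\int w_nJ^2\le\int\nabla\varphi^\top\{D^2w_n-(\Delta w_n)I_p\}\nabla\varphi\le(p-1)\int t_n|\nabla\varphi|^2 .$$

For general $\varphi$, apply this to its standard mollifications, which are convex. Their gradients converge to $\nabla\varphi$ almost everywhere and locally boundedly. Their Hessians dominate the mollifications of $D^2\varphi$, which converge to $D^2\varphi$ almost everywhere. Fatou's lemma thus gives $p\int w_nJ^2\le\int t_n|\nabla\varphi|^2$. Finally let $n\to\infty$. □

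**Proof:** (of Theorem 1). Take $\varphi$ as in (8). If $\nu\ge p$ then $\theta\le1$, and Jensen's inequality and (9) give
$$R(f)\le\left(\int wJ\right)^\theta\le\rho(f,t)^\theta .$$
If $\nu<p$ then $p\ge3$ and $1<\theta<2$. Hölder's inequality, (9) and (10) give
$$R(f)\le\left(\int wJ\right)^{2-\theta}\left(\int wJ^2\right)^{\theta-1}\le\rho(f,t)^{2-\theta}M(f)^{\theta-1}.$$
This proves (3), and (4) follows from (2).

Equality in (4) requires equality in (9), so the distributional Hessian is $JI_p$. If $p\ge2$, then for $j\ne i$ we have $\partial_iJ=\partial_j(\partial_i\partial_j\varphi)=0$ as distributions, so $J$ is constant. If $p=1$, then $\theta<1$ and equality in Jensen's inequality makes $J$ constant. In both cases $\nabla\varphi(x)=Jx+x_0$, and sphering forces $J=1$ and $x_0=0$. Conversely, $f=t$ gives equality.

It remains to show that $\gamma$ is optimal. If $\nu\ge p$, apply Lemma 1 to $\lambda T$ with $0<\lambda<1$. This gives sphered densities with $R\to\lambda^\theta$ and $\rho(\cdot,t)\to\lambda$, which excludes any exponent larger than $\theta$.

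If $\nu<p$, let $L\to\infty$ and put
$$\delta=L^{2-\nu},\qquad\varphi(x)=\tfrac12\delta|x|^2+\tfrac12(|x|-L)_+^2,\qquad X=\nabla\varphi(T).$$
The map $\nabla\varphi$ is radial and bi-Lipschitz, so $X$ has a spherically symmetric density. The integrals of $|x|^2t$ and of $w$ over $\{|x|>L\}$, and over $\{|x|>2L\}$, are all of exact order $\delta$. Everywhere we have $|\nabla\varphi|\le\delta|x|+|x|\mathbf 1_{|x|>L}$. For $|x|>2L$ we have $|\nabla\varphi|\ge|x|/2$ and $J\ge1/2$. So by (8), with positive constants independent of $L$,
$$c\delta\le M(X)\le C\delta,\qquad\rho(X,T)\le C\delta,\qquad R(X)\ge c\delta .$$
The sphered vector $X/\sqrt{M(X)}$ therefore has $\rho\le C'\delta^{1/2}$ and $R\ge c'\delta^{1-\theta/2}=c'\delta^{\gamma/2}$. Since $\delta\to0$, no exponent larger than $\gamma$ is possible. □

**Proof:** (of Corollary 1). Translating a density in $\mathcal D$ by $x_0$ adds $|x_0|^2$ to both $\mathcal E$ and $W_2^2(\cdot,t)$. We may therefore assume that $f\in\mathcal D$. By (3) and the weighted arithmetic–geometric mean inequality,
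$$(\nu+p)R\le\begin{cases}\nu-p+2p\rho&\text{if }\nu\ge p,\\(p-\nu)M+2\nu\rho&\text{if }\nu<p.\end{cases}$$
Thus $\mathcal E\ge\min(\nu,p)(M+1-2\rho)$, which is the claim by (2). For $\lambda T$ we have
$$\frac{\mathcal E}{W_2^2}=\frac{p\lambda^2+\nu-(\nu+p)\lambda^\theta}{p(\lambda-1)^2}.$$
This tends to $\nu/p$ as $\lambda\to0$ and to one as $\lambda\to\infty$. □

## B The inequality for two densities

### B.1 Functional Santaló inequalities

We use Theorem 5 of Fradelizi and Meyer (2007) in the following form.

**Theorem 5 (Fradelizi and Meyer)** *Let $h:[0,\infty)\to[0,\infty)$ be measurable with $\Lambda=\int_{\mathbb R^d}h(|Z|^2)\,dZ<\infty$. Let $G$ be log-concave on $\mathbb R^d$ with $0<\int G<\infty$. There is a point $\zeta$ with the following property. If $\tilde F\ge0$ is measurable and*
$$\tilde F(V)\,G(\zeta+V')\le h(V\cdot V')^2\quad\text{whenever }V\cdot V'>0,$$
*then $\int\tilde F\int G\le\Lambda^2$. Equality implies that, almost everywhere, $\tilde F(V)=c\,h(|SV|^2)$ and $G(\zeta+V)=c^{-1}h(|S^{-1}V|^2)$ for some $c>0$ and some positive definite $S$.*

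From now on $k\ge0$, and $h(\tau)=(1-\tau)^k$ for $\tau<1$ and $h(\tau)=0$ for $\tau\ge1$. For this $h$ the barycentre can be used as the centre, as in Fradelizi *et al.* (2023, Theorems 2.1 and 2.9). We repeat their projective argument because we need the case of equality.

**Lemma 3 (Centred form)** *Let $F,G$ be log-concave on $\mathbb R^d$, with bounded supports and finite positive integrals. Suppose that $\int ZF(Z)\,dZ=0$ and that $F(Z)G(Z')\le h(Z\cdot Z')^2$ for all $Z,Z'$. Then $\int F\int G\le\Lambda^2$. If equality holds then, for some positive definite $S$ and up to null sets,*
$$\{F>0\}=\{|SZ|<1\},\qquad\{G>0\}=\{|S^{-1}Z|<1\}.$$

**Proof:** Let $\zeta$ be the point given by Theorem 5 for $G$. It lies in the closure of $\{G>0\}$. Otherwise separation would give an open cone of vectors $V$ with $V\cdot(Z'-\zeta)<0$ whenever $G(Z')>0$. The indicator of that cone would be an admissible $\tilde F$ with infinite integral.

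Hence $Z\cdot\zeta\le1$ on $\{F>0\}$, with strict inequality almost everywhere. On $\{Z\cdot\zeta<1\}$ the map $Z\mapsto V=Z/(1-Z\cdot\zeta)$ is injective and has Jacobian $(1-Z\cdot\zeta)^{-d-1}$. Define $\tilde F(V)=F(Z)(1-Z\cdot\zeta)^{-2k}$ on its image, and $\tilde F=0$ elsewhere. The identity
$$1-Z\cdot(\zeta+V')=(1-Z\cdot\zeta)(1-V\cdot V')$$
shows that $\tilde F$ is admissible in Theorem 5. By Jensen's inequality,
$$\int\tilde F=\int F(Z)(1-Z\cdot\zeta)^{-2k-d-1}\,dZ\ge\int F,$$
strictly unless $\zeta=0$. Both claims now follow from Theorem 5. □

### B.2 Representation in one more dimension

**Definition 3 ($\mathcal C$)** *Let $\mathcal C$ be the set of lower semicontinuous convex functions $u:\mathbb R^p\to(0,\infty]$ that are finite on a non-empty open set and tend to infinity at infinity. Put $u_0(x)=(1+|x|^2)/2$.*

Each $u\in\mathcal C$ attains a positive minimum and satisfies $u(x)\ge c(1+|x|)$ for some $c>0$. So $0<\int u^{-b}<\infty$ for $b>p$. Recall also that if a convex function is finite near the origin, then its Legendre transform tends to infinity at infinity.

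**Lemma 4 (Comparison of powers)** *If $u\in\mathcal C$, $\mu=\min u$ and $b,b'>p$, then*
$$\int u^{-b}\le\frac{2^{b'}b}{b-p}\,\mu^{b'-b}\int u^{-b'}.$$

**Proof:** Let $\omega(\lambda)$ be the volume of $\{u\le\lambda\}$, where $\lambda\ge\mu$. By convexity, shrinking this set towards a minimizer by the factor $\mu/\lambda$ maps it into $\{u\le2\mu\}$. So $\omega(\lambda)\le(\lambda/\mu)^p\omega(2\mu)$, and
$$\int u^{-b}=b\int_\mu^\infty\lambda^{-b-1}\omega(\lambda)\,d\lambda\le\frac b{b-p}\,\mu^{-b}\omega(2\mu).$$
Finally, $\omega(2\mu)\le(2\mu)^{b'}\int u^{-b'}$. □

**Lemma 5 (Legendre pairs)** *Let $b\ge p+1$. Let $\varphi$ be lower semicontinuous and convex, with $\varphi$ and $\varphi^*$ finite near the origin. There are $a\in\mathbb R$ and $\xi\in\mathbb R^p$ such that*
$$u(x)=\varphi(x+\xi)+a,\qquad v(y)=u^*(y)+1=\varphi^*(y)-\xi\cdot y+1-a$$
*belong to $\mathcal C$, have minima less than one, and satisfy*
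$$\int u^{-b}\int v^{-b}\le\left(\int u_0^{-b}\right)^2.\tag{11}$$
*For this choice, equality implies that $u(x)=u_0(Bx)$ and $v(y)=u_0(B^{-1}y)$ almost everywhere, for some positive definite $B$.*

**Proof:** Put $k=b-p-1\ge0$ and $e=(0,1)\in\mathbb R^p\times\mathbb R$.

*The lift.* For any $u\in\mathcal C$ define
$$\Omega_u=\{(z,s):s>0,\ s\,u(z/s)<1\},\qquad F_u(z,s)=[2s\{1-s\,u(z/s)\}]^k\quad\text{on }\Omega_u,$$
with $F_u=0$ elsewhere. The function $s\,u(z/s)$ is jointly convex and is at least $c(s+|z|)$. So $\Omega_u$ is bounded and convex, and $F_u$ is log-concave. Substituting $z=sx$ and integrating over $0<s<1/u(x)$ gives
$$\int F_u=2^k\,\mathrm B(b,k+1)\int u^{-b},\tag{12}$$
where $\mathrm B$ is the beta function. The same substitution shows that the barycentre of $F_u$ is
$$\frac b{2b-p}\cdot\frac{\int(x,1)\,u(x)^{-b-1}\,dx}{\int u^{-b}}.\tag{13}$$
For $u_0$ we have $2s\{1-s\,u_0(z/s)\}=1-|z|^2-(s-1)^2$, so $F_{u_0}(e+Z)=h(|Z|^2)$.

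*Choice of $a$ and $\xi$.* The function $\varphi+a$ belongs to $\mathcal C$ whenever $\mu=a+\min\varphi>0$. The ratio
$$\int(\varphi+a)^{-b-1}\Big/\int(\varphi+a)^{-b}$$
is continuous in $a$ and is at most $1/\mu$. By Lemma 4 with $b'=b+1$, it is at least a fixed positive multiple of $1/\mu$. It therefore takes every positive value. Choose $a$ so that the last coordinate of (13) is one. Translation does not change that coordinate, so we can then choose $\xi$ to make the other coordinates zero.

Now $F_u$ has barycentre $e$, which must be an interior point of $\Omega_u$. Thus $u$ is finite near the origin and $0<u(0)<1$. It follows that $v$ tends to infinity at infinity and that $\min v=1-u(0)\in(0,1)$. Hence $v\in\mathcal C$, and both minima are less than one.

*Duality.* Let $(z,s)\in\Omega_u$ and $(z',s')\in\Omega_v$, and consider the positive numbers
$$P=s'\{1-s\,u(z/s)\},\qquad P'=s\{1-s'v(z'/s')\}.$$
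Since $u(x)+v(y)\ge1+x\cdot y$,
$$P+P'\le s+s'-ss'-z\cdot z'=1-(z,s-1)\cdot(z',s'-1).$$
Since $k\ge0$, we also have $F_u(z,s)F_v(z',s')=(4PP')^k\le(P+P')^{2k}$. So Lemma 3 applies in dimension $p+1$ to $F_u(e+\cdot)$ and $F_v(e+\cdot)$. It gives $\int F_u\int F_v\le(\int F_{u_0})^2$, which is (11) by (12).

*Equality.* In this case $\Omega_u-e$ and $\Omega_v-e$ agree, up to null sets, with $\{|SZ|<1\}$ and $\{|S^{-1}Z|<1\}$. Both sets lie in the half-space $\{Z\cdot e>-1\}$, so $|S^{-1}e|\le1$ and $|Se|\le1$. But $Se\cdot S^{-1}e=1$. Hence $Se=S^{-1}e$, and so $Se=e$.

Thus $S=\operatorname{diag}(B,1)$ with $B$ positive definite. The condition $|Bsx|^2+(s-1)^2<1$ is the same as $0<s<1/u_0(Bx)$. Fubini's theorem now gives $u(x)=u_0(Bx)$ almost everywhere, and the same argument applies to $v$. □

**Proof:** (of Theorem 2). Dilating $f$ by $\lambda$ multiplies both sides of (5) by $\lambda^\theta$. We may therefore assume that $\rho(f,g)=1/(\nu-2)$.

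Take $\varphi$ from Theorem 4. The convex set $\{\varphi<\infty\}$ carries the density $f$, so it contains the mean of $f$, the origin, in its interior. The same holds for $\varphi^*$ and $g$. The hypothesis $\nu\ge p+4$ is exactly $\beta\ge p+1$, so we may apply Lemma 5 with $b=\beta$.

Put $\tilde f(x)=f(x+\xi)$. Because $g$ has mean zero,
$$\int u\tilde f+\int vg=1+\frac p{\nu-2}=:2q .$$
Hölder's inequality gives
$$\int f^m=\int(u\tilde f)^mu^{-m}\le\left(\int u\tilde f\right)^m\left(\int u^{-\beta}\right)^\eta,\tag{14}$$
with equality if and only if $\tilde f\propto u^{-\beta-1}$. The same holds for $g$ and $v$. Since $\int u\tilde f\int vg\le q^2$, we obtain
$$\int f^m\int g^m\le q^{2m}\left(\int u^{-\beta}\int v^{-\beta}\right)^\eta.\tag{15}$$

Let $f_0\propto u_0^{-\beta-1}$ be the density of $T/\sqrt{\nu-2}$. Then $\int u_0f_0=q$, and the equality case of (14) gives $\int f_0^m=q^m(\int u_0^{-\beta})^\eta$. By (11) and (15),
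$$R(f)R(g)\le R(f_0)^2=(\nu-2)^{-\theta}=\rho(f,g)^\theta .$$

If equality holds, then it holds in (11) and in both uses of Hölder's inequality. So $\tilde f(x)\propto u_0(Bx)^{-\beta-1}$ and $g(y)\propto u_0(B^{-1}y)^{-\beta-1}$. Since $f$ has mean zero, $\xi=0$, and undoing the dilation gives the stated form. Conversely, for $AT$ and $c(A^\top)^{-1}T$ we have $\rho=c\,\rho(T,T)=c$, and the product of the index ratios is $c^\theta$.

For the last assertion, start from $r_1^{1/\theta}T$ and $r_2^{1/\theta}T$, which give equality. Apply Lemma 1 to the first. Then, with the resulting density fixed, apply it to the second. □

### B.3 Fewer degrees of freedom

**Proof:** (of Theorem 3). The ratio defining $K_{\nu,p}$ is unchanged when $f$ and $g$ are dilated separately. We can thus make both covariances at most $I_p$ and apply Lemma 1 twice. This shows that sphered densities give the same supremum. The case $\nu\ge p+4$ is Theorem 2.

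*The case $\nu\le p+2$.* Here $m\le p/(p+1)$. Let $g$ be uniform on the unit ball and, for $L\ge3$, let
$$f_L(x)\propto|x|^{-p-1}(\log|x|)^{-(p+1)/p}\,\mathbf 1_{2\le|x|\le L}.$$
As $L\to\infty$, the quantity $p\,\rho(f_L,g)\le\int|x|f_L$ stays bounded, while $\int f_L^{p/(p+1)}\to\infty$. The $f_L$ are uniformly bounded, so $\int f_L^m\to\infty$ as well. Hence $K_{\nu,p}=\infty$.

*Finiteness for $p+2<\nu<p+4$.* Here $p<\beta<p+1$. Follow the proof of Theorem 2, but choose $u,v$ by applying Lemma 5 with $b=p+1$. Inequality (15) still holds. Since $\min u<1$, Lemma 4 gives
$$\int u^{-\beta}\le\frac{2^{p+1}\beta}{\beta-p}\int u^{-p-1},$$
and likewise for $v$. By (11), the right side of (15) is bounded in terms of $\nu$ and $p$ alone.

*Strict inequality for $p+2<\nu<p+4$.* For a smooth odd function $\psi$ with Hessian $H$, put
$$N(\psi)=\mathbb E|\nabla\psi(T)-\mathbb E\nabla\psi(T)|^2,\qquad Q(\psi)=\int w\{|H|^2-\eta(\operatorname{tr}H)^2\}.$$
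Suppose first that $H$ is bounded. Subtracting a linear function, we may assume that $\mathbb E\nabla\psi(T)=0$. For small $\epsilon$ the maps $x\mapsto x\pm\epsilon\nabla\psi(x)$ are diffeomorphisms of $\mathbb R^p$ and gradients of convex functions. So $X_\pm=T\pm\epsilon\nabla\psi(T)$ have densities in $\mathcal D$.

The map taking $X_-$ to $X_+$ has Jacobian matrix $(I_p+\epsilon H)(I_p-\epsilon H)^{-1}$, which is symmetric and positive definite. It is therefore the gradient of a convex function, and Theorem 4 gives
$$\rho(X_+,X_-)=1-\epsilon^2N/p .$$
Since $\operatorname{tr}H$ is odd, (8) gives
$$R(X_\pm)=\int w\det(I_p\pm\epsilon H)^\eta=1-\tfrac12\eta\epsilon^2Q+O(\epsilon^3).$$
Hence
$$\frac{R(X_+)R(X_-)}{\rho(X_+,X_-)^\theta}=1+\eta\epsilon^2(N-Q)+O(\epsilon^3),$$
and it suffices to find $\psi$ with $N>Q$.

We may allow any smooth odd $\psi$ whose derivatives of order $j=0,1,2$ are $O(|x|^{\alpha+1-j})$ at infinity, for some $0<\alpha<\nu/2$. Indeed $\psi(x)\chi(|x|/n)$ has bounded Hessian, and its values of $N$ and $Q$ tend to those of $\psi$ by dominated convergence.

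If $\nu>4$, take $\psi(x)=x_1|x|^2$. Up to a linear term, this is one of the eigenfunctions of Denzler and McCann (2005). Put $\sigma=\int wx_1^2$. Integration by parts using (7) gives $\int t\,x_1^2|x|^2=(p+2)\sigma$. The first identity in (7) then gives $\sigma=(\nu-2)/(\nu-4)$. We have
$$|\nabla\psi|^2=|x|^4+8x_1^2|x|^2,\qquad|\mathbb E\nabla\psi(T)|=p+2,$$
$$|H|^2=4(p+6)x_1^2+8|x|^2,\qquad\operatorname{tr}H=2(p+2)x_1 .$$
Therefore
$$N=(p+2)\sigma\left\{6+\frac{2(p+2)}{\nu-2}\right\},\qquad Q=(p+2)\sigma\left\{12-\frac{8(p+2)}{\nu+p}\right\}.$$
For $\nu<p+4$ the first bracket exceeds 8 and the second is less than 8, so $N>Q$.

The only remaining case is $p=1$ with $3<\nu\le4$. Take $\psi(x)=x(1+x^2)^{\alpha/2}$ with $1\le\alpha<\nu/2$. Now $Q=m\int w\,(\psi'')^2$, and by (7)
$$\frac{m\,w\,(\psi'')^2}{t\,(\psi')^2}\to\frac{\alpha^2}{\nu+1}\qquad\text{as }|x|\to\infty,$$
uniformly in $\alpha$. As $\alpha\uparrow\nu/2$ we have $\int t\,(\psi')^2\to\infty$, while $\mathbb E\psi'(T)$ and the integrals over any bounded interval stay bounded. So $Q/N\to\nu^2/\{4(\nu+1)\}\le4/5$, and $N>Q$ for $\alpha$ near $\nu/2$. □
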